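\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\vol}{\operatorname{vol}}

\title{Asymptotic posterior normality in parametric families\\ with arbitrary singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Families whose singularities move with the parameter fall outside the Bernstein--von Mises theorem, and their posteriors have been analyzed one type of singularity at a time. We prove a theorem that makes no assumption on the type. If some parameters are regular and the others have infinite Fisher information, then the posterior approaches a product in total variation. One factor is the normal posterior that the regular parameters would have if the others were known. The other is the posterior that the singular parameters would have if the regular ones were known. This holds on average over $n^{-1/2}$-neighborhoods of the singular parameter, and it holds pointwise in group models and under a doubling condition. For location--scale--shape families with prior $g(\xi)/\tau$, the density needs no smoothness in its argument: the posterior of the shape is asymptotically normal and efficient, and credible bounds for shape, location and scale have asymptotically exact coverage. For these families we also give a necessary and sufficient condition for joint posterior normality.
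\end{abstract}

\noindent\textbf{Keywords:} Bernstein--von Mises theorem; non-regular models; infinite Fisher information; frequentist coverage

\section{Introduction}
Many standard distributions have an endpoint, jump, cusp or pole whose position is an unknown parameter. Examples include the generalized extreme value (GEV), Weibull and gamma families, and regression models with a frontier. Maximum likelihood can be inefficient or undefined in such models, so they are often fitted by Bayesian methods. It is therefore important to know which conclusions of the Bernstein--von Mises theorem survive.

\citet{zs} proved posterior normality for the GEV family with shape $\xi>-1/2$, allowing improper priors $g(\xi)/\tau$, where $\tau$ is the scale. \citet{pr} and \citet{cpr} treated block maxima over the same range of shapes. This is exactly the range in which the family is differentiable in quadratic mean \citep{bs}. Beyond it, the endpoint has infinite Fisher information. For densities with a power-law endpoint, \citet{smith} found that the remaining parameters can then be estimated as well as if the endpoint were known.

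Bayesian versions of this phenomenon are known for particular singularities. \citet{gs}, \citet{hp} and \citet{ch} studied densities with jumps, and \citet{kk} gave a semiparametric result for a jump. \citet{bg} obtained a product limit in a different situation, where the parameter lies on the boundary of the parameter space. The general theory of \citet{ih}, which \citet{ggs} applied to posteriors, starts from a limit for the normalized likelihood ratio process. That limit has to be derived for each kind of singularity. The closest result we know of that needs no smoothness is due to \citet{ps}. It gives a possibly degenerate normal limit for the Pitman estimator in a pure location family.

We show that the separation of regular from singular parameters does not depend on the form of the singularity. We assume no limit experiment, no rate for the singular parameters and no finite Kullback--Leibler divergence. The density may be unbounded on every interval, or supported on a Cantor set. In the singular directions we differentiate only the expectations of test functions.

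\section{Main results}\label{sec:main}
Let $p_\theta(y)$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure $\lambda$. The parameter is $\theta=(\alpha,\eta)\in\Theta=A\times H$, where $A\subset\R^d$ and $H\subset\R^k$ are open. Either block may be absent. Fix $\theta_0=(\alpha_0,\eta_0)$, and abbreviate $p_\eta=p_{\alpha_0,\eta}$ and $p_0=p_{\theta_0}$. We write $P\varphi=\int\varphi\,dP$, and $p_\theta^n$ for the density of an independent sample $Y_1,\dots,Y_n$. The Hellinger distance is $h(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$, and $h(\eta,\eta')$ refers to $\alpha=\alpha_0$. The total variation distance $\|P-Q\|=\sup_B|P(B)-Q(B)|$ satisfies $\|P_\theta^n-P_{\theta'}^n\|\le\sqrt n\,h(\theta,\theta')$.

Let $\Pi_n$ be the posterior of $\theta$ under a prior density $\pi$. Let $\Pi_n^0$ be the posterior of $\eta$ under a prior density $\pi^0$ when $\alpha_0$ is known. Both priors may be improper. The normalizing constants are
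\[
C_n=\int_\Theta p^n_\theta\,\pi(\theta)\,d\theta,\qquad C_n^0=\int_H p_\eta^n\,\pi^0(\eta)\,d\eta .
\]

\begin{condition}[$\alpha$ is regular]\label{c1}
There are a neighborhood $U$ of $\eta_0$ and jointly measurable scores $\ell_\eta\in L^2(P_\eta)^d$ such that
\[
\sup_{\eta\in U}\big\|\sqrt{p_{\alpha_0+t,\eta}}-\sqrt{p_\eta}-\tfrac12t^T\ell_\eta\sqrt{p_\eta}\big\|_2=o(|t|),\qquad t\to0 .
\]
The maps $\eta\mapsto\sqrt{p_\eta}$ and $\eta\mapsto\ell_\eta\sqrt{p_\eta}$ are continuous in $L^2(\lambda)$ at $\eta_0$. With $\ell=\ell_{\eta_0}$, the matrix $I=P_0\ell\ell^T$ is nonsingular.
\end{condition}

\begin{condition}[$\eta$ has infinite information]\label{c2}
There is a vector space $\D$ of bounded measurable functions, dense in $L^2(P_0)$, such that $\eta\mapsto P_\eta\varphi$ is differentiable at $\eta_0$ for each $\varphi\in\D$. The gradients $D\varphi$ satisfy
\[
\sup\{v^TD\varphi:\varphi\in\D,\ P_0\varphi^2\le1\}=\infty\qquad\text{for every }v\in\R^k\setminus\{0\}.
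\]
\end{condition}

\begin{condition}[Identifiability and priors]\label{c3}
(a) For every neighborhood $V$ of $\theta_0$ there is a bounded measurable vector-valued function $F$ with $\inf_{\theta\notin V}|P_\theta F-P_0F|>0$. (b) The densities $\pi$ and $\pi^0$ are continuous and positive at $\theta_0$ and $\eta_0$, respectively, and $P_0^n(C_n<\infty,\ C_n^0<\infty)\to1$.
\end{condition}

Put $\Delta_n(\eta)=n^{-1/2}\sum_{i=1}^n\ell_\eta(Y_i)$.

\begin{thm}\label{t1}
Assume Conditions \ref{c1}--\ref{c3} and fix $r>0$. Let $\eta_*$ be uniform on $\{|\eta-\eta_0|<r/\sqrt n\}$, and let the sample be drawn from $P_{\alpha_0,\eta_*}$. Then, in probability,
\begin{gather}
\Big\|\Pi_n-N\big(\alpha_0+n^{-1/2}I^{-1}\Delta_n(\eta_*),\,n^{-1}I^{-1}\big)\otimes\Pi_n^0\Big\|\to0,\label{e1}\\
\Pi_n\big(\sqrt n\,|\eta-\eta_*|>\epsilon\big)\to0\quad\text{for every }\epsilon>0,\label{e2}\\
\frac{C_n}{C_n^0}=\frac{\pi(\theta_0)}{\pi^0(\eta_0)}\Big(\frac{2\pi}{n}\Big)^{d/2}(\det I)^{-1/2}\exp\big\{\tfrac12\Delta_n(\eta_*)^TI^{-1}\Delta_n(\eta_*)+o_P(1)\big\}.\label{e3}
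\end{gather}
\end{thm}

The randomization of $\eta_*$ cannot be removed in general (Proposition \ref{p:counter}). It can be removed in two broad classes of models.

\begin{thm}\label{t2}
Assume Conditions \ref{c1}--\ref{c3}. Then \eqref{e1}--\eqref{e3} hold with $\eta_*=\eta_0$ in each of the following cases.
\begin{itemize}
\item[(G)] $H$ is a Lie group acting measurably on the sample space. If $Y\sim P_{\alpha,\eta}$, then $\gamma Y\sim P_{\alpha,\gamma\eta}$, and $p_{\alpha,\gamma\eta}(\gamma y)=J_\gamma(y)p_{\alpha,\eta}(y)$ for a positive function $J_\gamma$. The map $\eta\mapsto\gamma\eta$ multiplies each of the two prior measures by a constant that is continuous in $\gamma$.
\item[(D)] There is a $K$ such that the balls $B(\eta,\rho)=\{\eta':h(\eta,\eta')<\rho\}$ satisfy $\vol B(\eta,2\rho)\le K\vol B(\eta,\rho)$ for all $\eta$ near $\eta_0$ and all $\rho$ below some $\rho_0>0$.
\end{itemize}
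\end{thm}

Now consider a location--scale--shape family $\tau^{-1}f_\xi\{(y-\mu)/\tau\}$ of Lebesgue densities on $\R$. Here $\theta=(\tau,\mu,\xi)$, with $\tau>0$, $\mu\in\R$ and $\xi$ in an open Euclidean set. For such a family, a split into regular and singular parameters always exists. Write $f=f_{\xi_0}$. Let $\Reg$ be the linear space of all $v=(a,b)\in\R^2$ for which there is an $s_v\in L^2(f)$ with
\begin{equation}\label{e:reg}
\int(a+bx)\varphi'(x)f(x)\,dx=\int\varphi\,s_vf\,dx\qquad\text{for all }\varphi\in C_c^\infty(\R).
\end{equation}
These are the directions $(d\mu,d\tau)$ with finite Fisher information.

\begin{condition}\label{c4}
(a) The family $\xi\mapsto f_\xi$ is differentiable in quadratic mean at $\xi_0$, with score $s$. If $\tilde s$ is $s$ minus its $L^2(f)$-projection on $\{s_v:v\in\Reg\}$, then $\tilde I=\int\tilde s\tilde s^Tf$ is nonsingular. (b) Weak convergence of $P_{\theta_j}$ to $P_{\theta_0}$ implies $\theta_j\to\theta_0$. (c) The prior is $g(\xi)/\tau$, with $g$ continuous and positive at $\xi_0$, and the posterior is proper with probability tending to one.
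\end{condition}

\begin{thm}\label{t3}
Assume Condition \ref{c4}, and let the sample be drawn from $P_{\theta_0}$.
\begin{enumerate}[label=(\roman*)]
\item Let $\hat\xi_n=\xi_0+n^{-1}\tilde I^{-1}\sum_i\tilde s\{(Y_i-\mu_0)/\tau_0\}$. The total variation distance between the marginal posterior of $\xi$ and $N(\hat\xi_n,n^{-1}\tilde I^{-1})$ tends to zero in probability.
\item Let $\chi(\theta)$ be $\tau$, or $\mu+c\tau$ for any real $c$, or any measurable function that is differentiable at $\theta_0$ with nonzero derivative in some direction $(d\tau,d\mu,d\xi)$ satisfying $(d\mu,d\tau)\in\Reg$. Then $\Pi_n\{\chi(\theta)\le\chi(\theta_0)\}$ converges in distribution to the uniform law on $(0,1)$. Thus posterior quantiles of $\chi$ are asymptotically exact confidence bounds.
\end{enumerate}
\end{thm}

By equivariance we may take $(\tau_0,\mu_0)=(1,0)$. The proof shows that \eqref{e1}--\eqref{e3} hold at $\theta_0$ in the following coordinates. In each row $\eta_0$ is the identity $e$ of $H$, and $\pi^0$ is the right Haar density.
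\begin{center}
\begin{tabular}{lllll}
\toprule
$\Reg$ & $\alpha$ & $\eta$ & $H$ & $\pi^0$\\
\midrule
$\R^2$ & $(\tau,\mu,\xi)$ & none & trivial & \\
span of $(-c_0,1)$ & $(\tau,\xi)$ & $\mu+c_0(\tau-1)$ & translations & $1$\\
span of $(1,0)$ & $(\mu/\tau,\xi)$ & $\tau$ & dilations & $1/\tau$\\
$\{0\}$ & $\xi$ & $(\tau,\mu)$ & affine group & $1/\tau$\\
\bottomrule
\end{tabular}
\end{center}
The matrix $\tilde I^{-1}$ is the information bound for $\xi$ when $\eta$ is known, so the posterior median of $\xi$ is efficient. In the first row the whole posterior is asymptotically normal. Our last theorem decides when this happens in the other rows. Put $\omega(v)=h(e+v,e)$, where $v\in\R^k$ and $k=2-\dim\Reg$.

\begin{thm}\label{t4}
Assume Condition \ref{c4} and $k\ge1$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The posterior of $(\tau,\mu,\xi)$ satisfies $\|\Pi_n-N(m_n,\Sigma_n)\|\to0$ in probability, for some statistics $m_n$ and nonrandom positive definite matrices $\Sigma_n$.
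\item There are invertible $k\times k$ matrices $A_n\to0$ such that $n\,\omega^2(A_nu)\to|u|^2/4$ locally uniformly in $u$.
\end{enumerate}
When $k=1$, both are equivalent to slow variation of $\omega^2(v)/v^2$ as $v\downarrow0$.
\end{thm}

Section \ref{sec:cond} explains the conditions and the main idea. Section \ref{sec:proof} proves Theorems \ref{t1} and \ref{t2}, and Section \ref{sec:ex} gives examples. Theorems \ref{t3} and \ref{t4} are proved in Appendices \ref{app:t3} and \ref{app:t4}.

\section{The conditions for asymptotic factorization}\label{sec:cond}
Condition \ref{c1} says that the model is regular once $\eta$ is given. Condition \ref{c2} expresses infinite information through test functions, following \citet[Section 4.4]{huber}; see \citet{ruck} for group models. Its differentiability requirement is mild. Even when a density is rough in $\eta$, the observation is often a smooth function of $\eta$ and a noise variable, and then smooth test functions have smooth expectations. Condition \ref{c3} handles the distant part of the parameter space. Its propriety requirement is clearly necessary.

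The approach of \citet{chen}, used by \citet{zs}, controls the Hessian of the log-likelihood throughout a neighborhood. Nothing of this kind is available here. For a family with an endpoint $\eta$, the score $\ell_\eta(y)$ typically contains $\log|y-\eta|$, so it is unbounded in $\eta$ near every observation.

We therefore examine the likelihood only at one draw $\eta'$ from the posterior. If the true value $\eta_*$ is drawn from the prior, then $(\eta',Y)$ has the same law as $(\eta_*,Y)$. Any estimate that holds at the true parameter thus holds at $\eta'$, and no maximal inequality is needed. This symmetry underlies the consistency theorem of \citet{doob}, and \citet{ritov} extended Doob's theorem to $\sqrt n$-consistency. We use the symmetry to show that $\Delta_n(\eta')-\Delta_n(\eta_*)\to0$. The normal factor is then the same for almost all posterior draws of $\eta$, which gives the product form.

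The symmetry requires an average over $\eta_*$, and the following result shows that this is not an artifact of the proof.

\begin{proposition}\label{p:counter}
There is a model with $d=k=1$ that satisfies Conditions \ref{c1}--\ref{c3} and in which $\Pi_n(\alpha\le\alpha_0-n^{-1/4}/2)\to1$ in $P_0^n$-probability along a subsequence.
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

\section{Proof of asymptotic factorization}\label{sec:proof}
Conditions \ref{c1}--\ref{c3} are in force throughout this section. We write $\mathbb P_n$ for the empirical measure and $\G_n^\eta=\sqrt n(\mathbb P_n-P_\eta)$. Positive constants $c,C$ may change from line to line.

\subsection{Steepness in the singular directions}
\begin{lemma}\label{l:test}
\begin{enumerate}[label=(\roman*)]
\item For each $\epsilon>0$ there is an $F_\epsilon\in\D^k$ with $P_0|F_\epsilon|^2\le\epsilon^2$ and $P_\eta F_\epsilon-P_0F_\epsilon=\eta-\eta_0+o(|\eta-\eta_0|)$.
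\item There are $F_0\in\D^{d+k}$ and $\kappa>0$ with $|P_\theta F_0-P_0F_0|\ge2\kappa|\theta-\theta_0|$ near $\theta_0$.
\item As $\theta\to\theta_0$, we have $|\eta-\eta_0|=o\{h(\eta,\eta_0)\}$ and $h(\theta,\theta_0)\asymp|\alpha-\alpha_0|+h(\eta,\eta_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $\{D\varphi:\varphi\in\D,\ P_0\varphi^2\le\epsilon^2/k\}$ is convex. By Condition \ref{c2} it lies in no half-space, so it equals $\R^k$. Choose the components of $F_\epsilon$ to have the unit vectors as gradients.

(ii) By Conditions \ref{c1} and \ref{c2}, the map $\theta\mapsto P_\theta\varphi$ is differentiable at $\theta_0$, with derivative $(t,v)\mapsto t^TP_0(\ell\varphi)+v^TD\varphi$. Suppose that this vanishes at $(t,v)$ for all $\varphi\in\D$. Then $\varphi\mapsto v^TD\varphi$ is bounded in the norm of $L^2(P_0)$, so $v=0$. Since $\D$ is dense and $I$ is nonsingular, $t=0$ too. Hence some $d+k$ members of $\D$ have an invertible Jacobian matrix.

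(iii) The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:cs}
|P_\theta F-P_0F|\le h(\theta,\theta_0)\big\{(P_\theta|F|^2)^{1/2}+(P_0|F|^2)^{1/2}\big\}.
\end{equation}
With $F=F_\epsilon$ we get $|\eta-\eta_0|\le\{2\epsilon+o(1)\}h(\eta,\eta_0)$. With $F=F_0$ we get $h(\theta,\theta_0)\ge c|\alpha-\alpha_0|$. Finally, $|h(\theta,\theta_0)-h(\eta,\eta_0)|\le C|\alpha-\alpha_0|$ by Condition \ref{c1}.
\end{proof}

\subsection{Concentration of the posterior distribution}
We treat two systems of neighborhoods together:
\[
W_n(M)=\{|\eta-\eta_0|<M/\sqrt n\}\quad\text{(Euclidean)},\qquad W_n(M)=B(\eta_0,M/\sqrt n)\quad\text{(Hellinger)}.
\]
The second is used only under (D). For fixed $0<r<M$, both systems satisfy
\begin{equation}\label{e:W}
\sup_{\eta\in W_n(M)}|\eta-\eta_0|=O(n^{-1/2}),\qquad\frac{\vol W_n(M)}{\vol W_n(r)}=O(1),\qquad\vol W_n(r)\ge n^{-b},
\end{equation}
for some $b$ and all large $n$. Indeed, Hellinger balls shrink to $\eta_0$ by Condition \ref{c3}(a) and \eqref{e:cs}, so Lemma \ref{l:test}(iii) gives the first property, even with $o(n^{-1/2})$. They have positive volume by continuity at $\eta_0$, and iterating (D) gives the other two properties.

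Let $\eta_*$ be uniform on $W_n(r)$, and let $Q_n$ be the law of a sample from $P_{\eta_*}$. Put $T_n(M)=\{|\alpha-\alpha_0|\le M/\sqrt n\}\times W_n(M)$. In the next lemma an undefined posterior probability counts as one.

\begin{lemma}\label{l:conc}
For either system,
\[
\lim_{M\to\infty}\limsup_{n\to\infty}Q_n\big[\Pi_n\{T_n(M)^c\}+\Pi_n^0\{W_n(M)^c\}\big]=0 .
\]
\end{lemma}
\begin{proof}
The assertion for $\Pi_n^0$ is the case $d=0$ of the assertion for $\Pi_n$. Fix $\delta>0$, and let $\bar Q_n$ be the uniform average of $P_\theta^n$ over $S_n=\{|\alpha-\alpha_0|\le\delta/\sqrt n\}\times W_n(r)$. For large $n$, Condition \ref{c1} gives $\|Q_n-\bar Q_n\|\le C\delta$, with $C$ independent of $\delta$. Also, the density of $\bar Q_n$ is at most $2C_n/\{\pi(\theta_0)\vol S_n\}$. So if $C_n<\infty$ almost everywhere on an event $E$, then
\begin{equation}\label{e:mass}
\bar Q_n[1_E\,\Pi_n(B)]\le\frac{2}{\pi(\theta_0)\vol S_n}\int_BP_\theta^n(E)\,\pi(\theta)\,d\theta .
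\end{equation}
Fix a small neighborhood $V$ of $\theta_0$ on which $\pi$ is bounded. We take $E=E_0\cap E_1\cap E_2$, defined as follows.

\emph{Outside $V$.} Choose $m$ and $L$ so that $E_0=\{C_m\le Lp_0^m\}$, which depends on the first $m$ observations, has $P_0^m(E_0)>1-\delta$. Then $Q_n(E_0)\to P_0^m(E_0)$, and
\[
\int_{E_0}C_n\,d\lambda^n=\int_\Theta P_\theta^m(E_0)\pi(\theta)\,d\theta=\int_{E_0}C_m\,d\lambda^m\le L .
\]
In particular $C_n<\infty$ almost everywhere on $E_0$. Take $F$ from Condition \ref{c3}(a), and let $2a$ be the infimum there. Let $E_1$ be the event that the average of $F(Y_{m+1}),\dots,F(Y_n)$ is within $a$ of $P_0F$. Then $Q_n(E_1)\to1$. By Hoeffding's inequality, $P_\theta^n(E_0\cap E_1)\le Ce^{-cn}P_\theta^m(E_0)$ for $\theta\notin V$. For $B=V^c$, the right side of \eqref{e:mass} is therefore at most $CLe^{-cn}/\vol S_n$, which tends to zero by \eqref{e:W}.

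\emph{Inside $V$, Euclidean system.} Let $E_2=\{\sqrt n|\mathbb P_nF_0-P_0F_0|\le\kappa M\}$. Chebyshev's inequality gives $\limsup_nQ_n(E_2^c)\le C/M^2$. If $\theta\in V\setminus T_n(M)$, then $u=\sqrt n(\theta-\theta_0)$ has $|u|\ge M$. Lemma \ref{l:test}(ii) and Hoeffding's inequality give $P_\theta^n(E_2)\le Ce^{-c|u|^2}$. For $B=V\setminus T_n(M)$, the right side of \eqref{e:mass} is at most $C_{\delta,r}\int_{|u|\ge M}e^{-c|u|^2}du$.

\emph{Inside $V$, Hellinger system.} We use the shell argument of \citet{ggv}. Fix $0<\epsilon<1$, and consider $\epsilon\rho$-separated points $\eta_i$ in $B(\eta_0,\rho)$. The balls $B(\eta_i,\epsilon\rho/2)$ are disjoint and lie in $B(\eta_0,2\rho)\subset B(\eta_i,3\rho)$. By (D), their number is bounded uniformly in small $\rho$. On the set $\{h(\theta,\theta_0)\le2\rho\}$, Lemma \ref{l:test}(iii) and Condition \ref{c1} give
\[
|\alpha-\alpha_0|+h(\eta,\eta_0)\le C\rho,\qquad
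\sqrt{p_\theta}=\sqrt{p_\eta}+\tfrac12(\alpha-\alpha_0)^T\ell\sqrt{p_0}+o(\rho)\ \text{ in }L^2(\lambda).
\]
Consequently, if $V$ is small, every shell $\{\theta\in V:\rho\le h(\theta,\theta_0)<2\rho\}$ is covered by a bounded number of Hellinger balls of radius $\rho/4$ centered in the shell.

Two such balls whose centers are at least $\rho$ apart admit a test with both error probabilities at most $e^{-cn\rho^2}$, uniformly over the balls \citep[Section 16.4]{lecam}. Test the ball around $\theta_0$ against each covering ball, for $\rho=\rho_j=c_12^jM/\sqrt n$ and $j\ge0$. Here $c_1>0$ is chosen so that these shells cover $V\setminus T_n(M)$. Let $E_2$ be the event that all the tests accept. When $c_1M\ge4r$, we have $Q_n(E_2^c)\le C\sum_je^{-c4^jM^2}$. By (D), the $j$th shell has volume at most $C_{\delta,r}(2^jM)^{b'}\vol S_n$ for some $b'$. For $B=V\setminus T_n(M)$, the right side of \eqref{e:mass} is thus at most $C_{\delta,r}\sum_j(2^jM)^{b'}e^{-c4^jM^2}$.

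In both systems,
\[
Q_n[\Pi_n\{T_n(M)^c\}]\le Q_n(E^c)+C\delta+\bar Q_n[1_E\Pi_n\{T_n(M)^c\}].
\]
Let $n\to\infty$, then $M\to\infty$, and then $\delta\to0$.
\end{proof}

\subsection{The likelihood at a posterior draw}
\begin{proposition}\label{p:core}
For either system, \eqref{e1}--\eqref{e3} hold when $\eta_*$ is uniform on $W_n(r)$.
\end{proposition}
The Euclidean case is Theorem \ref{t1}.

\begin{proof}
Fix $M>r$, let $\nu_n$ be the uniform law on $W_n(M)$, and put
\[
q_n=\int p_\eta^n\,\nu_n(d\eta),\qquad R_n(d\eta)=p_\eta^n\,\nu_n(d\eta)/q_n .
\]
In Steps 1--3 we use an auxiliary experiment. Draw $\eta_*\sim\nu_n$, then $Y\sim P_{\eta_*}^n$, and then $\eta'\sim R_n$, independently of $\eta_*$ given $Y$. By Bayes' formula,
\begin{equation}\label{e:sym}
(\eta',Y)\ \text{ has the same law as }\ (\eta_*,Y).
\end{equation}
By \eqref{e:W}, the actual law of $(\eta_*,Y)$ has a uniformly bounded density with respect to its auxiliary law. Convergence in probability therefore carries over to the actual law.

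\emph{Step 1: $E\sqrt n|\eta'-\eta_*|\to0$.} Both points lie within $O(n^{-1/2})$ of $\eta_0$. By Lemma \ref{l:test}(i),
\[
\sqrt n(\eta'-\eta_*)=\sqrt n(P_{\eta'}-P_{\eta_*})F_\epsilon+o(1)=\G_n^{\eta_*}F_\epsilon-\G_n^{\eta'}F_\epsilon+o(1),
\]
with a uniform remainder. The first term on the right has second moment at most $\epsilon^2+o(1)$. By \eqref{e:sym}, so does the second. Since $\epsilon$ is arbitrary, the claim follows.

\emph{Step 2: $E|\Delta_n(\eta')-\Delta_n(\eta_*)|\to0$.} Choose $\varphi\in\D^d$ with $P_0|\ell-\varphi|^2\le\epsilon^2$. Scores have mean zero, so $\Delta_n(\eta)-\G_n^\eta\varphi=\G_n^\eta(\ell_\eta-\varphi)$. Under $P_\eta^n$, its second moment is at most $P_\eta|\ell_\eta-\varphi|^2$. By Condition \ref{c1}, this is at most $\epsilon^2+o(1)$ uniformly on $W_n(M)$. By \eqref{e:sym}, the bound applies at both $\eta_*$ and $\eta'$. Moreover, Condition \ref{c2} gives
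\[
|\G_n^{\eta'}\varphi-\G_n^{\eta_*}\varphi|=\sqrt n|P_{\eta'}\varphi-P_{\eta_*}\varphi|\le C_\varphi\sqrt n|\eta'-\eta_*|+o(1).
\]
Step 1 now yields $\limsup_nE|\Delta_n(\eta')-\Delta_n(\eta_*)|\le2\epsilon$.

\emph{Step 3: the integrated expansion.} Let $\Lambda(t,z)=\exp(t^Tz-t^TIt/2)$. We claim that
\begin{equation}\label{e:L1}
\frac1{q_n}\int_{|t|\le M}\int\big|p^n_{\alpha_0+t/\sqrt n,\eta}-\Lambda\{t,\Delta_n(\eta_*)\}\,p_\eta^n\big|\,\nu_n(d\eta)\,dt\to0
\end{equation}
in probability. Define $\Lambda_L(t,z)=\Lambda(t,z)\min\{1,(L+1-|z|)_+\}$. This function is Lipschitz in $z$, uniformly in $|t|\le M$. On the event $|\Delta_n(\eta_*)|\le L$, the left side of \eqref{e:L1} is at most $X_1+X_2$, where
\begin{align*}
X_1&=\frac1{q_n}\int_{|t|\le M}\int\big|p^n_{\alpha_0+t/\sqrt n,\eta}-\Lambda_L\{t,\Delta_n(\eta)\}p_\eta^n\big|\,\nu_n(d\eta)\,dt,\\
X_2&=\int_{|t|\le M}\int\big|\Lambda_L\{t,\Delta_n(\eta)\}-\Lambda_L\{t,\Delta_n(\eta_*)\}\big|\,R_n(d\eta)\,dt .
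\end{align*}
Step 2 gives $EX_2\to0$. Since $Y$ has density $q_n$,
\[
EX_1\le C_M\sup_{|t|\le M,\ \eta\in W_n(M)}\big\|p^n_{\alpha_0+t/\sqrt n,\eta}-\Lambda_L\{t,\Delta_n(\eta)\}p_\eta^n\big\|_{L^1(\lambda^n)} .
\]
Apply Lemma \ref{l:lan} with $s_n=\ell_{\eta_n}$, along an arbitrary sequence $\eta_n\to\eta_0$. Its Lindeberg condition holds because $|\ell_{\eta_n}|^2p_{\eta_n}\to|\ell|^2p_0$ in $L^1(\lambda)$, while the sets $\{|\ell_{\eta_n}|>\epsilon\sqrt n\}$ have vanishing probability under $P_{\eta_n}$, and hence under $P_0$. We obtain $\lim_{L\to\infty}\limsup_nEX_1=0$. Since $\Delta_n(\eta_*)$ is tight, \eqref{e:L1} follows.

\emph{Step 4: normalization.} Return to the actual law. On $T_n(M)$ and $W_n(M)$ the priors are constant up to factors $1+o(1)$. The integral $\int_{|t|\le M}\Lambda\{t,\Delta_n(\eta_*)\}dt$ is bounded away from zero and infinity in probability. Write $t=\sqrt n(\alpha-\alpha_0)$. By \eqref{e:L1}, the law of $(t,\eta)$ under $\Pi_n\{\cdot\mid T_n(M)\}$ is within $o_P(1)$ in total variation of
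\[
N\{I^{-1}\Delta_n(\eta_*),I^{-1}\}\big(\,\cdot\;\big|\;|t|\le M\big)\otimes R_n .
\]
Also, $R_n$ is within $o(1)$ of $\Pi_n^0\{\cdot\mid W_n(M)\}$. Letting $M\to\infty$ and using Lemma \ref{l:conc} proves \eqref{e1}. Together with Step 1, this also proves \eqref{e2}. Finally, \eqref{e:L1} gives
\[
\frac{C_n\,\Pi_n\{T_n(M)\}}{C_n^0\,\Pi_n^0\{W_n(M)\}}=\frac{\pi(\theta_0)}{\pi^0(\eta_0)}\,n^{-d/2}\Big[\int_{|t|\le M}\Lambda\{t,\Delta_n(\eta_*)\}\,dt+o_P(1)\Big],
\]
and letting $M\to\infty$ proves \eqref{e3}.
\end{proof}

\subsection{Passing to a fixed parameter}
\begin{proof}[Proof of Theorem \ref{t2}]
Assume (G). The sample in Theorem \ref{t1} can be written as $Y=\gamma X$, where $\gamma=\eta_*\eta_0^{-1}$ and $X\sim P_0^n$ is independent of $\gamma$. The two posteriors based on $Y$ are the images of those based on $X$ under $\eta\mapsto\gamma\eta$. By uniqueness of scores, $\ell_{\eta_*}(\gamma X_i)=\ell(X_i)$ almost surely. So the distance in \eqref{e1} is the same for $(\eta_*,Y)$ as for $(\eta_0,X)$. Assertion \eqref{e2} transfers because left multiplication is locally Lipschitz, uniformly for $\gamma$ near the identity. The ratio $C_n/C_n^0$ changes by a factor that tends to one as $\gamma$ tends to the identity, so \eqref{e3} transfers as well.

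Assume (D), and use Proposition \ref{p:core} for the Hellinger system. Let $\mathbf P$ be the joint law of $(\eta_*,Y)$. Let $\mathbf P'$ be the law under which $\eta_*$ has the same distribution but is independent of $Y\sim P_0^n$. Then $\|\mathbf P-\mathbf P'\|\le r$. With $\varphi$ as in Step 2, write
\[
\Delta_n(\eta_*)-\Delta_n(\eta_0)=\G_n^{\eta_*}(\ell_{\eta_*}-\varphi)-\G_n^{\eta_0}(\ell-\varphi)-\sqrt n(P_{\eta_*}-P_0)\varphi .
\]
The first term has second moment at most $\epsilon^2+o(1)$ under $\mathbf P$, and the second has second moment at most $\epsilon^2$ under $\mathbf P'$. The third tends to zero uniformly, since $|\eta_*-\eta_0|=o(n^{-1/2})$. Hence $\limsup_n\mathbf P'\{|\Delta_n(\eta_*)-\Delta_n(\eta_0)|>\delta\}\le r$ for every $\delta>0$. It follows that, with $\eta_*$ replaced by $\eta_0$, the error in each of \eqref{e1}--\eqref{e3} exceeds a given tolerance with limiting $P_0^n$-probability at most $2r$. Let $r\to0$.
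\end{proof}

\section{Examples}\label{sec:ex}
\paragraph{Regression with non-regular errors.}
Let $Y=m(X,\eta)+\varepsilon$, where $X$ has a fixed law on a compact set and $\varepsilon\sim f_\alpha$ is independent of $X$. Suppose that $m$ and $\dot m=\nabla_\eta m$ are jointly continuous, and that $E\dot m\dot m^T$ is nonsingular at $\eta_0$. Suppose that $f_\alpha$ is differentiable in quadratic mean at $\alpha_0$ with nonsingular information, and that $f=f_{\alpha_0}$ has infinite Fisher information for location.

Condition \ref{c1} follows from continuity of translation in $L^2$. For Condition \ref{c2}, take the span of the functions $\varphi=a(x)b\{y-m(x,\eta_0)\}$, with $a$ bounded and $b\in C_c^\infty$. Then $v^TD\varphi=E(a\,v^T\dot m)\int b'f$, and the choice $a=v^T\dot m$ shows that the supremum is infinite. So Theorem \ref{t1} applies under Condition \ref{c3}.

If $m$ is linear in $\eta$ and the priors are flat in $\eta$, then (G) holds for every such $f$. For nonlinear $m$, suppose that $\omega_f(v)=\|\sqrt{f(\cdot-v)}-\sqrt f\|_2$ is regularly varying at zero with positive index. Then
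\[
h^2(\eta,\eta')=E\,\omega_f^2\{m(X,\eta)-m(X,\eta')\}\asymp\omega_f^2(|\eta-\eta'|)
\]
near $\eta_0$, which gives (D). This covers jumps, poles, cusps and power-law endpoints at once.

\paragraph{An irregular support.}
Let $S\subset\R$ be any bounded set of positive measure, for instance a Cantor set of positive measure. Let $f_\xi\propto1_S\exp(\xi^TT)$, where $T$ is bounded with nonsingular covariance and $\xi$ ranges over a bounded open set. By the proof of Lemma \ref{l:huber}, $\Reg\ne\{0\}$ would give $f$ a version that is continuous except at one point. This is impossible, because $f$ has bounded support and is bounded away from zero on $S$. So $\Reg=\{0\}$ and $\tilde I=\operatorname{Cov}_fT$. Condition \ref{c4}(b) follows from the convergence of types theorem, since all the $f_\xi$ have the same support. Theorem \ref{t3} applies to every positive, continuous and integrable $g$; propriety follows from \eqref{e:two} below.

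\paragraph{The GEV family.}
Here $Y=\mu+\tau(\mathcal E^{-\xi}-1)/\xi$, with $\mathcal E$ standard exponential and $\xi\in\R$. The two successive differences between the quantiles of orders $e^{-1}$, $e^{-1/2}$ and $e^{-1/4}$ have ratio $2^\xi$. This gives Condition \ref{c4}(b).

The posterior is eventually proper if $\int g(\xi)(1+|\xi|)^{-b}d\xi<\infty$ for some $b$. The range $|\xi|\le1$ is covered by \eqref{e:two}. For $|\xi|>1$, put $\beta=\mu-\tau/\xi$ and integrate out $\tau$, as in \citet{na} and \citet{zs}:
\[
\iint p_\theta^n\,\frac{d\mu\,d\tau}{\tau}=\Gamma(n)|\xi|^{1-n}\int\prod_{i=1}^n\frac{w_i}{d_i}\,d\beta,\qquad d_i=|Y_i-\beta|,\quad w_i=\frac{d_i^{-1/\xi}}{\sum_jd_j^{-1/\xi}} .
\]
Here $\beta$ ranges over a half-line on one side of the sample. If $d_1<d_2$ are the two smallest distances, then $\prod_iw_i\le(d_1/d_2)^{1/|\xi|}$. So the display is at most $C(Y)|\xi|^{2-n}$, which suffices.

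For $\xi_0>-1/2$ the family is regular \citep[Propositions 3.2 and 3.3]{bs}. We recover posterior normality, in total variation and in probability. For $\xi_0\le-1/2$, use the location $\mu-\tau c(\xi)$, where $c$ is smooth and equals $1/\xi$ near $\xi_0$. This leaves the prior unchanged, and near $\xi_0$ it gives $Y=\beta+\tau X$ with $X=\mathcal E^{-\xi}/\xi$. With $a=-1/\xi_0\le2$,
\[
f(x)=|\xi_0x|^{a-1}\exp(-|\xi_0x|^a),\qquad x<0 .
\]
The law of $\log|\tau X|$ is a reflected Gumbel location--scale family, while $\sqrt f$ has no square-integrable weak derivative on $\R$. So $\Reg$ is spanned by $(0,1)$, and the Gumbel information matrix gives $\tilde I=\pi^2/(6\xi_0^2)$. By Theorem \ref{t3}, credible bounds for the shape, the endpoint and each fixed return level are asymptotically exact.

For $a=2$ we have $\omega^2(v)\sim v^2\log(1/v)/8$. For $a<2$ we have $\omega^2(v)\ge P(X>-v)\asymp v^a$. By Theorem \ref{t4}, the posterior of $(\tau,\beta,\xi)$ is still jointly normal at $\xi_0=-1/2$, and has no such approximation below that value.

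\section{Discussion}
To first order, parameters with infinite Fisher information cost nothing in Bayesian inference about the regular parameters, and the regular parameters cost nothing in inference about them. Whatever is known about $\Pi_n^0$ for a particular singularity, such as the results of \citet{ih}, passes through \eqref{e1} to models with additional regular parameters. Formula \eqref{e3} plays the same role for marginal likelihoods. When $k=0$ it is the Laplace approximation.

For a singular location parameter, $1-\omega^2/2$ is the characteristic function of the density proportional to $|\widehat{\sqrt f}|^2$. Theorem \ref{t4} then says that the posterior is asymptotically normal exactly when this density lies in the domain of attraction of the normal law. Normal limits with infinite information go back to \citet{wood}, and the sufficiency part of the theorem is close to the theory of almost regular location families in \citet{jm}.

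The results have limitations. Convergence is in probability, whereas \citet{zs} obtain almost sure convergence. We make no claim of uniformity in $\alpha_0$. Theorem \ref{t4} concerns nonrandom covariances. Finally, the model is assumed to be correct, and \eqref{e:sym} depends on this.

\appendix
\section{Expansion of the likelihood}
The following is a form of Le Cam's expansion for triangular arrays; compare \citet[Theorem 7.2]{vdv}.

\begin{lemma}\label{l:lan}
Let $p_n$ and $q_{n,t}$ be densities, and let $P_n$ be the law with density $p_n$. Let $s_n$ be vector-valued, with $P_ns_ns_n^T\to I$ and $P_n|s_n|^21\{|s_n|>\epsilon\sqrt n\}\to0$ for every $\epsilon>0$. Suppose that
\[
\sup_{|t|\le M}\big\|\sqrt n(\sqrt{q_{n,t}}-\sqrt{p_n})-\tfrac12t^Ts_n\sqrt{p_n}\big\|_2\to0 .
\]
Then $Z_n=\sqrt n(\mathbb P_n-P_n)s_n$ converges in law to $N(0,I)$ under $P_n^n$. With $\Lambda_L$ as in Step 3 above,
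\[
\limsup_n\sup_{|t|\le M}\|q_{n,t}^n-\Lambda_L(t,Z_n)p_n^n\|_1\le\sup_{|t|\le M}\Pr\{|N(It,I)|>L\}.
\]
\end{lemma}
\begin{proof}
It suffices to work along a sequence $t_n\to t$. Write $q_n=q_{n,t_n}$ and $W_i=2\{\sqrt{q_n/p_n}(Y_i)-1\}$. Under $P_n^n$,
\[
E\{\sqrt nW_1-t^Ts_n(Y_1)\}^2\to0,\qquad nEW_1=-n\|\sqrt{q_n}-\sqrt{p_n}\|_2^2\to-t^TIt/4 .
\]
Since $t$ is arbitrary, $P_ns_n\to0$. Also $\sum_iW_i=t^TZ_n-t^TIt/4+o_P(1)$. The Lindeberg condition gives the limit of $Z_n$, as well as $\sum_iW_i^2\to t^TIt$ and $\max_i|W_i|\to0$ in probability. Expanding $2\sum_i\log(1+W_i/2)$ shows that $q_n^n/p_n^n=\Lambda(t,Z_n)+o_P(1)$.

Put $b_n=\Lambda_L(t_n,Z_n)$. This variable is bounded and is at most $\Lambda(t_n,Z_n)$. Therefore, with $Z\sim N(0,I)$,
\[
\|q_n^n-b_np_n^n\|_1=1+Eb_n-2E\min(q_n^n/p_n^n,b_n)\to1-E\Lambda_L(t,Z)\le\Pr\{|N(It,I)|>L\}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{t3}}\label{app:t3}
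We need two classical facts. The first is due to \citet[Theorem 4.2]{huber} for location; see also \citet{ruck}. The second goes back to \citet{pitman} and \citet{hb}.

\begin{lemma}\label{l:huber}
Let $0\ne v=(a,b)\in\Reg$. The images of $f$ under the flow of the vector field $a+bx$ form a family that is differentiable in quadratic mean, with score $s_v\ne0$.
\end{lemma}
\begin{proof}
For $v=(1,0)$, equation \eqref{e:reg} says that $f$ has weak derivative $-s_vf\in L^1$. So $f$ has an absolutely continuous version. The derivative of $\sqrt{f+\epsilon}-\sqrt\epsilon$ is dominated by $|s_v|\sqrt f/2$. Letting $\epsilon\to0$ shows that $\sqrt f$ has weak derivative $-s_v\sqrt f/2\in L^2$. Its translates are therefore differentiable in $L^2$. For $v=(-c_0,1)$, the substitutions $x=c_0\pm e^z$ turn the flow into a translation on each half-line, and the same argument applies. If $s_v=0$, then $(a+bx)f(x)$ is constant almost everywhere, which is impossible for a probability density.
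\end{proof}

\begin{lemma}\label{l:haar}
Let $H$ be one of the three nontrivial groups in the table, and let $n\ge2$. Draw $Y\sim P_e^n$, and then $\eta'\sim\Pi_n^0(\cdot\mid Y)$. Then $\eta'^{-1}Y\sim P_e^n$. If $\chi(\eta)$ is the scale factor of $\eta$ or the image under $\eta$ of a fixed point, and $\chi$ is not constant, then $\Pi_n^0\{\chi(\eta)\le\chi(e)\}$ is exactly uniform.
\end{lemma}
\begin{proof}
For translations $C_1^0=1$, and for dilations $C_1^0\le1/|Y_1|$. For the affine group and any density $f$, the substitution $x_i=(y_i-\mu)/\tau$ gives
\begin{equation}\label{e:two}
\iint\tau^{-3}f\Big(\frac{y_1-\mu}{\tau}\Big)f\Big(\frac{y_2-\mu}{\tau}\Big)\,d\mu\,d\tau=\frac1{2|y_1-y_2|}.
\end{equation}
By Fubini's theorem, $\Pi_n^0$ is almost surely proper.

Outside a null set, write $Y=TZ$, where $T\in H$ is equivariant and $Z$ is a maximal invariant. Let $\sigma(T)$ be the scale factor of $T$. Lebesgue measure factors as $\sigma(T)^n$ times left Haar measure in $T$, times a measure in $Z$. So, given $Z$, the variable $T^{-1}$ has density proportional to $\eta\mapsto p_\eta^n(Z)$ with respect to right Haar measure. That is, $T^{-1}\sim\Pi_n^0(\cdot\mid Z)$. By equivariance, $T^{-1}\eta'\sim\Pi_n^0(\cdot\mid Z)$ given $Y$. Thus $T^{-1}$ and $T^{-1}\eta'$ are independent and identically distributed given $Z$.

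The first claim follows from $\eta'^{-1}Y=(T^{-1}\eta')^{-1}Z$. For the second, $\chi(\eta')\le\chi(e)$ is equivalent to $\chi(T^{-1}\eta')\le\chi(T^{-1})$. The posterior probability of this event is the probability integral transform of $\chi(T^{-1})$ under its continuous conditional law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Take $(\tau_0,\mu_0)=(1,0)$ and use the coordinates in the table. Affine maps act on square roots of densities as a strongly continuous unitary group on $L^2(\R)$. If $U_1,U_2$ are two such operators, then
\[
U_1U_2\sqrt{f_\xi}-\sqrt f=U_1U_2(\sqrt{f_\xi}-\sqrt f)+U_1(U_2\sqrt f-\sqrt f)+(U_1\sqrt f-\sqrt f).
\]
With Lemma \ref{l:huber}, this shows that $\alpha\mapsto p_{\alpha,e}$ is differentiable in quadratic mean. Its score consists of $s$ and the $s_v$ for $v$ in a basis of $\Reg$. These $s_v$ are linearly independent and $\tilde I$ is nonsingular, so $I$ is nonsingular. Applying the unitary operator corresponding to $\eta$ gives Condition \ref{c1}.

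For $\D=C_c^\infty(\R)$, the map $\eta\mapsto P_\eta\varphi$ is smooth. Its derivative in any nonzero direction is the left side of \eqref{e:reg} for some $(a,b)\notin\Reg$. By the Riesz representation theorem this functional is unbounded, which is Condition \ref{c2}.

Suppose that Condition \ref{c3}(a) fails for some $V$. Applying the failure to the first $j$ members of a countable convergence-determining class gives $\theta_j\notin V$ with $P_{\theta_j}\to P_0$ weakly. This contradicts Condition \ref{c4}(b). Condition \ref{c3}(b) follows from Condition \ref{c4}(c) and the proof of Lemma \ref{l:haar}. In every row, left multiplication by an element of $H$ multiplies both priors by constants, so (G) holds.

By Theorem \ref{t2}, \eqref{e1}--\eqref{e3} hold at $\theta_0$. Taking the $\xi$-marginal and inverting $I$ in blocks proves (i).

For (ii), first suppose that $a=\nabla_\alpha\chi(\theta_0)\ne0$. By \eqref{e1} and \eqref{e2}, under the posterior $\sqrt n\{\chi(\theta)-\chi(\theta_0)\}=a^T\sqrt n(\alpha-\alpha_0)+o_P(1)$. Hence
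\[
\Pi_n\{\chi(\theta)\le\chi(\theta_0)\}=\Phi\big\{-a^TI^{-1}\Delta_n(e)/(a^TI^{-1}a)^{1/2}\big\}+o_P(1),
\]
where $\Phi$ is the standard normal distribution function. This is asymptotically uniform.

It remains to treat $\chi=\tau$ or $\chi=\mu+c\tau$ with $a=0$. This happens only for $\mu+c_0\tau$ in the second row, for $\tau$ in the third, and in the fourth row. In each of these cases $\chi$ is a function of $\eta$ of the kind in Lemma \ref{l:haar}. That lemma and \eqref{e1} finish the proof.
\end{proof}

\section{Proof of Theorem \ref{t4}}\label{app:t4}
Let $\sigma(\eta)$ be the scale factor of $\eta$, so that $\sigma=1$ for translations and $\sigma=\tau$ otherwise. In all three groups,
\begin{equation}\label{e:hom}
\eta\cdot(e+v)=\eta+\sigma(\eta)v,\qquad h(\eta,\eta')=\omega\{(\eta'-\eta)/\sigma(\eta)\}.
\end{equation}

\paragraph{(i) implies (ii).}
The coordinate $\eta$ is an affine function of $(\tau,\mu)$. So (i) and \eqref{e1} give $\|\Pi_n^0-N(\hat\eta_n,A_nA_n^T)\|\to0$ in probability, with $A_n$ nonrandom and invertible. By \eqref{e2}, $A_n\to0$ and $\hat\eta_n\to e$ in probability. By Lemma \ref{l:haar},
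\[
\{1-\omega^2(v)/2\}^n=E\Big\{\frac{p^n_{e+v}}{p_e^n}(\eta'^{-1}Y)\Big\}^{1/2}
=E\int\frac{\{p^n_{\eta\cdot(e+v)}(Y)\,p^n_\eta(Y)\}^{1/2}}{C_n^0}\,\pi^0(\eta)\,d\eta .
\]
Since $\pi^0$ is right invariant, the last integral is the Hellinger affinity between $\Pi_n^0$ and its image under $\eta\mapsto\eta+\sigma(\eta)v$. Take $v=A_nu_n$ with $u_n\to u$. In the coordinate $z=A_n^{-1}(\eta-\hat\eta_n)$ this map is $z\mapsto z+\sigma(\hat\eta_n+A_nz)u_n$. It is affine and tends in probability to translation by $u$. The affinity is bounded and is uniformly continuous in total variation. Its expectation therefore tends to the affinity of two standard normal laws with means $0$ and $u$, which is $e^{-|u|^2/8}$. Taking logarithms gives (ii).

\paragraph{(ii) implies concentration.}
Write $|v|_n=|A_n^{-1}v|$. For all large $n$,
\begin{equation}\label{e:step}
|v|_{n+1}\le2|v|_n\quad\text{for every }v .
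\end{equation}
Otherwise, along a subsequence there would be $v_n$ with $|v_n|_{n+1}=2$ and $|v_n|_n<1$. Then (ii) would give both $n\omega^2(v_n)\to1$ and $\limsup n\omega^2(v_n)\le1/4$.

Next, for each $M>0$ and all large $n$,
\begin{equation}\label{e:balls}
\{|v|_n\le M\}\subset\{\omega(v)<M/\sqrt n\}\subset\{|v|_n\le3M\}.
\end{equation}
The first inclusion is immediate from (ii). For the second, fix $n_1$ such that, for all $j\ge n_1$, \eqref{e:step} holds at $j$ and $j\omega^2(v)\ge M^2$ whenever $3M\le|v|_j\le6M$. Let $\omega(v)<M/\sqrt n$. If $n$ is large, then $v$ is close to zero by identifiability, so $|v|_{n_1}\le3M$. Suppose that $|v|_n>3M$, and let $j\in(n_1,n]$ be the first index with $|v|_j>3M$. Then $|v|_j\le6M$, so $\omega^2(v)\ge M^2/j\ge M^2/n$, a contradiction.

For small $\rho$, choose $n$ with $1\le\rho\sqrt n\le2$. Applying \eqref{e:balls} with $M=1$ and $M=4$ gives $\vol\{\omega<2\rho\}\le12^k\vol\{\omega<\rho\}$. By \eqref{e:hom}, (D) holds. Apply Lemma \ref{l:conc} to the Hellinger system. Since $\|Q_n-P_0^n\|\le r$ and $r$ is arbitrary,
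\begin{equation}\label{e:tight}
\lim_{M\to\infty}\limsup_nP_0^n\big[\Pi_n^0(|\eta-e|_n>M)\big]=0 .
\end{equation}

\paragraph{(ii) implies (i).}
Put $w_n(u)=2\sqrt n(\sqrt{p_{e+A_nu}}-\sqrt{p_0})$. By (ii) and \eqref{e:hom}, $\|w_n(u)-w_n(u')\|_2\to|u-u'|$ locally uniformly. Since $w_n(0)=0$, also $\langle w_n(u),w_n(u')\rangle\to u^Tu'$. Let $w_{nj}$ be the value of $w_n$ at the $j$th unit vector. Then
\begin{equation}\label{e:lin}
\Big\|w_n(u)-\sum_ju_jw_{nj}\Big\|_2\to0\quad\text{locally uniformly in }u .
\end{equation}

The Lindeberg condition follows from nonnegativity of densities, which gives $w_n(u)\ge-2\sqrt{np_0}$ for all $u$. Apply this and \eqref{e:lin} at $\pm4/\epsilon$ times the $j$th unit vector. We obtain $(4/\epsilon)|w_{nj}|\le2\sqrt{np_0}+r_n$, where $\|r_n\|_2\to0$. On the set $\{|w_{nj}|>\epsilon\sqrt{np_0}\}$ this implies $|w_{nj}|\le\epsilon r_n/2$. So the integral of $w_{nj}^2$ over that set tends to zero, and in particular so does its integral over $\{p_0=0\}$.

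Lemma \ref{l:lan} therefore applies, with $s_n=(w_{nj}/\sqrt{p_0})_j$ on $\{p_0>0\}$ and with identity information matrix. It gives
\[
\int_{|u|\le M}\big|p^n_{e+A_nu}/p_0^n-\exp(u^TZ_n-|u|^2/2)\big|\,du\to0
\]
in probability. With \eqref{e:tight}, this yields $\|\Pi_n^0-N(e+A_nZ_n,A_nA_n^T)\|\to0$ in probability. By \eqref{e1}, the posterior of $(\alpha,\eta)$ is asymptotically normal with nonrandom covariance.

In the second and fourth rows of the table, $(\tau,\mu,\xi)$ is an affine function of $(\alpha,\eta)$, and (i) follows. In the third row, $\mu=\eta\zeta$, where $\zeta$ is the first component of $\alpha$ and $\zeta_0=0$. The approximating normal law of $\sqrt n(\alpha-\alpha_0)$ has a tight mean and a fixed covariance. Multiplying its first component by $\eta=1+o_P(1)$ changes it by $o_P(1)$ in total variation, so (i) holds here too.

\paragraph{The case $k=1$.}
Assume (ii), and take $A_n>0$. By \eqref{e:step}, every small $v>0$ can be written as $A_nu$ with $u\in[1,2]$, where $n\to\infty$ as $v\to0$. Hence $\omega^2(cv)/\omega^2(v)\to c^2$ for every $c>0$, which is the stated slow variation.

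Conversely, assume slow variation. By continuity of $\omega$, choose $A_n\downarrow0$ with $n\omega^2(A_n)=1/4$. The uniform convergence theorem for regularly varying functions gives (ii) for $u\ge0$. For negative $u$, use $\omega(-v)=\omega(v)$ for translations and $\omega(-v)=\omega\{v/(1-v)\}$ for dilations. \qed

\section{Proof of Proposition \ref{p:counter}}\label{app:counter}
Choose integers $n_j\uparrow\infty$ such that $\eta_j=n_j^{-1/4}$ satisfies $2\eta_1<1/2$ and $2\eta_{j+1}\le e^{-n_j}$. Let $J=\bigcup_j[\eta_j,2\eta_j]$ and $b(\eta)=\eta^21\{\eta\notin J\}$. One observation is
\[
(Z_1,Z_2,Z_3)=\big(\alpha+\eta+\mathcal N,\ \ \mathcal E-\eta,\ \ b(\eta)+\exp(-\mathcal U^{-2})\big),
\]
where $\mathcal N$, $\mathcal E$ and $\mathcal U$ are independent standard normal, exponential and uniform variables. Take uniform priors, $\Theta=(-1,1)\times(-1/2,1/2)$ and $\theta_0=0$.

Condition \ref{c1} holds with $\ell_\eta=z_1-\eta$. For $\varphi\in C_c^\infty(\R^3)$ we have $D\varphi=P_0\partial_1\varphi-P_0\partial_2\varphi$, because $b(\eta)=O(\eta^2)$. The first functional is bounded on $L^2(P_0)$ and the second is not, so Condition \ref{c2} holds. Condition \ref{c3} holds with $F=(1\{z_1\le0\},1\{z_2\le1\})$.

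Let $n=n_j$. Since $P_0(Z_3\le e^{-2n})=(2n)^{-1/2}$, the sample minimum of $Z_3$ is at most $e^{-2n}$ with probability tending to one. On this event the likelihood vanishes unless $|\eta|\le e^{-n}$, or $\eta\in J$ and $\eta\ge\eta_j$. The integral of $p_\theta^n/p_0^n$ over $|\eta|\le e^{-n}$ has expectation at most $4e^{-n}$. For $\eta\in J$,
\[
p_\theta^n/p_0^n=\exp\{n(\alpha+\eta)\bar Z_1-n(\alpha+\eta)^2/2-n\eta\}.
\]
The integral of this ratio over $\eta\in[\eta_j,2\eta_j]$ is at least $n^{-3/4}\exp(-2n^{3/4})$ with probability tending to one. So the posterior concentrates on $\{\eta\in J,\ \eta\ge n^{-1/4}\}$. Given such an $\eta$, the posterior of $\alpha$ is $N(\bar Z_1-\eta,1/n)$ restricted to $(-1,1)$. Since $\bar Z_1=O_P(n^{-1/2})$, the claim follows. \qed

\end{document}
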